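\documentclass[9pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[small,bf]{caption}
\usepackage[table]{xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs,bm,cite,lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\grad}{\nabla}
\newcommand{\one}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathop{\mathbb{E}{}}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\bdiag}{\mathrm{blkdiag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\define}{\triangleq}
\newcommand{\qd}{\hfill$\blacksquare$}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Hb}{\bar{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
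\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\brho}{\bm{\rho}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries \huge Gradient Tracking Attains the Centralized Least-Squares Rate Without Strong Convexity or Network Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
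\maketitle

\begin{abstract}
Gradient tracking (GT) with $n$ agents and $K$ iterations is known to reach the rate $1/\sqrt{nK}$ on smooth convex stochastic problems, using a stepsize tuned to the network and the horizon. On least squares, a standard test problem for GT, centralized averaged stochastic gradient descent (SGD) reaches the rate $1/K$ with one fixed stepsize and no strong convexity.

We show that GT does the same on every connected static network with a symmetric positive semidefinite weight matrix. The main step concerns convex quadratic costs with different, possibly singular, local Hessians and noise of bounded covariance. For every stepsize up to $1/L$, the \emph{sum over time} of the differences between the local iterates and a centralized recursion with the same noise stays bounded in mean-square prediction norm, whatever the dimension and conditioning. For heterogeneous least squares under standard moment conditions, the agents' running averages have mean excess risk $\cO(d/(nK)+1/K)+\cO(1/K^2)$ in dimension $d$. The stepsize does not depend on the network, and the network enters only the last term. Decentralized SGD with any constant stepsize up to $1/L$ has worst-case error $\Omega(K^{-2/3})$. For running averages on convex quadratics, we also determine the worst-case transient time of tuned GT on each network, up to a logarithm.
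\end{abstract}

\section{Introduction}
A network of $n\geq 2$ agents has to solve the stochastic problem
\begin{align} \label{problem}
\min_{x \in \real^d} \ f(x)= \frac{1}{n} \sum_{i=1}^n f_i(x), \quad f_i(x)\define \Ex [F_i(x;\xi_i)].
\end{align}
Agent $i$ sees its cost only through a stream of samples $\xi_i^0,\xi_i^1,\dots$, whose distribution may differ from that of every other agent. It exchanges vectors only with its neighbors $j\in\cN_i$ and combines them with weights $w_{ij}$. We write $\delta=1-\lambda$ for the spectral gap of $W=[w_{ij}]$.

Decentralized SGD (DSGD) \cite{lopes2008} runs $x_i^{k+1}=\sum_j w_{ij}(x_j^k-\alpha\grad F_j(x_j^k;\xi_j^k))$ and is biased when the local minimizers differ. Gradient tracking \cite{xu2015,di2016,nedic2017,qu2018} removes this bias. We study its adapt-then-combine form (ATC-GT):
\begin{subequations} \label{gt}
\begin{align}
x_i^{k+1}&=\sum_{j \in \cN_i} w_{ij} (x_j^{k} - \alpha g_j^{k}), \\
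g_i^{k+1} &= \sum_{j \in \cN_i} w_{ij} \big(g_j^{k} + \grad F_j(x_j^{k+1};\xi_j^{k+1})-\grad F_j(x_j^{k};\xi_j^{k}) \big).
\end{align}
\end{subequations}
All agents start from one point $x^0$, with $g_i^0=\sum_j w_{ij}\grad F_j(x^0;\xi_j^0)$. Each agent outputs its own running average, and we measure the mean excess cost
\begin{align} \label{risk}
\hat x_i^K\define\frac1K\sum_{k=0}^{K-1}x_i^k,\qquad
\cE_K\define\frac1n\sum_{i=1}^n\Ex f(\hat x_i^K)-f(x^\star),
\end{align}
where $x^\star$ minimizes $f$.

For smooth convex costs, the bound of Alghunaim and Yuan \cite[Theorem 1]{alghunaim2023} gives
\begin{align} \label{old}
\cE_K=\cO\Big(\frac1{\sqrt{nK}}+\frac1{\delta^{1/3}K^{2/3}}+\frac1{\delta K}\Big)
\end{align}
with a stepsize that depends on $K$ and shrinks with $\delta$. The first term dominates only after a transient of $n^3/\delta^2$ iterations. For the ring of $30$ agents in their experiments this is about $10^8$, yet on linear regression they find GT only slightly slower than centralized SGD. Moreover, $1/\sqrt{nK}$ is not the right benchmark for that problem. Bach and Moulines \cite{bach2013} proved that averaged SGD solves least squares at the rate $1/K$, with a fixed stepsize and however ill-conditioned the data are.

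This paper asks whether unmodified GT meets the stronger benchmark. Two obstacles suggest that it should not. With a fixed stepsize the noise keeps the agents in disagreement forever. When the local Hessians differ, this disagreement also perturbs the network average, and without strong convexity there is no uniform rate at which the perturbation is forgotten. We prove that GT meets the benchmark nevertheless.

\subsection{Related works}
Stochastic GT was analyzed in \cite{pu2021}, and its network dependence was sharpened in \cite{koloskova2021,alghunaim2022,alghunaim2023}. Recent bounds use the whole spectrum of $W$, for GT on strongly convex costs \cite{alghunaim2026spectral} and for DSGD \cite{takezawa2026}. Time-varying networks are treated in \cite{alghunaim2026varying}. These analyses pay for the disagreement at every iteration, so they must make the stepsize small. Accelerated methods such as \cite{kluger2026} improve the network dependence on general convex costs, and one can also imitate a centralized method by using many gossip rounds per step. Both approaches change the algorithm. Network-independent stepsizes are known for exact gradients \cite{li2019,alghunaim2021prox}.

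The centralized theory of averaged SGD goes back to \cite{polyak1992}. For least squares, \cite{bach2013} was extended to infinite dimension \cite{dieuleveut2016}, to minibatches \cite{jain2018}, and to bounds in terms of the spectrum of the Hessian \cite{zou2021}. When all agents have the \emph{same} Hessian and the noise is additive, the network average obeys the centralized recursion exactly; this observation is used for local SGD in \cite{woodworth2020}. Decentralized regression with identically distributed data attains optimal statistical rates \cite{richards2019}. For heterogeneous agents, averaged distributed stochastic approximation with vanishing stepsizes is asymptotically efficient \cite{bianchi2013}. There are also steady-state results for exact diffusion \cite{yuan2020}, and finite-time results for linear stochastic approximation with a server \cite{mangold2024}. These three results need a nonsingular limiting Hessian or a strong stability condition. To our knowledge, the bound of \cite{bach2013} has had no counterpart for GT with heterogeneous data -- see Table~\ref{table}.

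\begin{table*}[t] \footnotesize
\renewcommand{\arraystretch}{2}
\centering
\caption{\footnotesize Order of the error $\cE_K$ for $K\geq 1/\delta$, without strong convexity. Problem constants and factors of $\ln(1/\delta)$ are omitted. Here $M$ is the smoothness constant of the non-quadratic part of the costs. Theorems \ref{thm:quad} and \ref{thm:general} bound the noise covariance, while \cite{alghunaim2023} bounds only its trace.}
\label{table}
\begin{tabular}{llll} \toprule
{\sc Costs} & {\sc Reference} & {\sc Error} & {\sc Remark}\\ \midrule
Convex & GT \cite{alghunaim2023} & $\dfrac1{\sqrt{nK}}+\dfrac1{\delta^{1/3}K^{2/3}}+\dfrac1{\delta K}$ & Tuned stepsize\\
\rowcolor[gray]{0.92} Convex & GT, Theorem \ref{thm:general} & $\dfrac1{\sqrt{nK}}+\dfrac{M^{1/3}}{\delta^{1/3}K^{2/3}}+\dfrac1{\delta K}$ & Tuned stepsize\\
\rowcolor[gray]{0.92} Quadratic & GT, Theorem \ref{thm:quad} & $\dfrac1{\sqrt{nK}}+\dfrac1K+\dfrac1{(\delta K)^{4/3}}$ & Tuned stepsize; lower bound in Theorem \ref{thm:lower}\\ \midrule
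\rowcolor[gray]{0.92} Least squares & GT, Theorem \ref{thm:ls} & $\dfrac d{nK}+\dfrac1K+\dfrac{\delta^{-4}+d\,\delta^{-2}}{K^2}$ & One stepsize for all networks and horizons\\
\rowcolor[gray]{0.92} Least squares & DSGD, Theorem \ref{thm:lower} & $\Omega(K^{-2/3})$ & Worst case, fixed network, any constant $\alpha\leq1/L$\\ \bottomrule
\end{tabular}
\end{table*}

\subsection{Contributions}
\begin{itemize}
\item We compare GT with a centralized recursion on each convex quadratic problem separately. The deviations between the two cancel over time: their sum is bounded for all time, independently of the dimension and the conditioning (Theorem~\ref{thm:main}).

\item We prove the least-squares bound of \cite{bach2013} for GT, with the variance divided by $n$ and a stepsize that uses no network information (Theorem~\ref{thm:ls}). The network affects only a remainder of order $1/K^2$. Constant-stepsize DSGD has a worse exponent of $K$, so here tracking improves the leading term (Theorem~\ref{thm:lower}).

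\item On convex quadratics we reduce the transient time of the running averages from $n^3/\delta^2$ to $n+n^{3/5}/\delta^{8/5}$, up to a logarithm, and show that no constant stepsize up to $1/L$ does better (Theorems~\ref{thm:quad} and~\ref{thm:lower}). For general convex costs, only their non-quadratic part contributes to the middle term of \eqref{old} (Theorem~\ref{thm:general}).
\end{itemize}

\section{ATC-GT and Main Assumptions}
This section fixes the notation and states the conditions on the network, the costs and the data.

\subsection{GT in network notation}
Bold symbols stack local quantities: $\bx^k=\col\{x_i^k\}$, $\bg^k=\col\{g_i^k\}$, $\grad\bff(\bx^k)=\col\{\grad f_i(x_i^k)\}$ and $\grad\bF(\bx^k)=\col\{\grad F_i(x_i^k;\xi_i^k)\}$. Let
\begin{align*}
\bW\define W\otimes I_d,\quad \bB\define\bI-\bW,\quad \bv^k\define\grad\bF(\bx^k)-\grad\bff(\bx^k).
\end{align*}
Then \eqref{gt} reads
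\begin{subequations}\label{gtnet}
\begin{align}
\bx^{k+1}&=\bW(\bx^k-\alpha\bg^k),\\
\bg^{k+1}&=\bW\big(\bg^k+\grad\bF(\bx^{k+1})-\grad\bF(\bx^k)\big),
\end{align}
\end{subequations}
with $\bx^0=\one\otimes x^0$ and $\bg^0=\bW\grad\bF(\bx^0)$. This initialization has one more exchange than that of \cite{alghunaim2023}. It treats the first gradient like all later ones.

For $\bu=\col\{u_i\}$ we put $\bar u\define\frac1n\sum_iu_i$ and $\bPi\bu\define\bu-\one\otimes\bar u$, and we call $\bu$ \emph{consensual} if $\bPi\bu=0$. Stacked vectors carry the normalized inner product and norm
\begin{align*}
\langle\bu,\bw\rangle\define\frac1n\sum_{i=1}^nu_i\tran w_i,\qquad |\bu|^2\define\langle\bu,\bu\rangle .
\end{align*}
A hat denotes the average over the iterations $0,\dots,K-1$.

\subsection{Assumptions}
The condition on the network is that of \cite{alghunaim2023} and holds throughout.
\begin{assumption}[\sc \small Weight matrix]\label{as:W}
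The matrix $W$ is fixed, symmetric, doubly stochastic, primitive and positive semidefinite. \qd
\end{assumption}
\noindent Thus $\lambda\define\|W-\frac1n\one\one\tran\|<1$. On the range of $\bPi$ the eigenvalues of $\bW$ lie in $[0,\lambda]$, and the pseudoinverse of $\bB$ satisfies $\|\bB^\dagger\|\leq1/\delta$.

\begin{assumption}[\sc \small Quadratic costs]\label{as:f}
Each $f_i$ is quadratic with Hessian $0\preceq H_i\preceq LI$, and $f$ has a minimizer $x^\star$. \qd
\end{assumption}
\noindent The $H_i$ need not be similar, commute, or have a nonsingular sum. Let $\bH\define\bdiag\{H_i\}$ and $\Hb\define\frac1n\sum_iH_i$. The \emph{prediction norm} (a seminorm if $\Hb$ is singular) is given by
\begin{align*}
\|u\|_{\Hb}^2\define u\tran\Hb u,\qquad |\bu|_{\Hb}^2\define\frac1n\sum_{i=1}^n\|u_i\|_{\Hb}^2 .
\end{align*}
With $\bx^\star=\one\otimes x^\star$ we have $\cE_K=\frac12\Ex|\hat\bx^K-\bx^\star|_{\Hb}^2$.

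We use two alternative noise models.
\begin{assumption}[\sc \small Bounded covariance]\label{as:noise}
Given all samples drawn before iteration $k$, the vectors $v_1^k,\dots,v_n^k$ are independent and have mean zero. There are fixed matrices $\Sigma_i$ such that
\begin{align*}
\Ex [v_i^k(v_i^k)\tran]\preceq\Sigma_i\ \text{ for all }k,\qquad \frac1n\sum_{i=1}^n\tr\Sigma_i\leq\sigma^2. \tag*{$\blacksquare$}
\end{align*}
\end{assumption}
\noindent For additive noise that is identically distributed in time, this is the usual variance bound. For general noise it is stronger: the variance bound of \cite{alghunaim2023} implies it only with $d\sigma^2$ in place of $\sigma^2$.

\begin{assumption}[\sc \small Least-squares data]\label{as:ls}
The losses are $F_i(x;\xi_i)=\frac12(a_i\tran x-b_i)^2$, where $\xi_i=(a_i,b_i)$ is square integrable. All samples are independent, and those of agent $i$ share one distribution. With $H_i=\Ex [a_ia_i\tran]$, for all $i$ and all $u\in\real^d$,
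\begin{subequations}
\begin{align}
\Ex\big[\|a_i\|^2a_ia_i\tran\big]&\preceq R^2H_i,\label{R2}\\
\operatorname{Cov}\big((a_i\tran x^\star-b_i)a_i\big)&\preceq\nu^2H_i,\label{nu2}\\
\Ex(a_i\tran u)^4&\leq\kappa\,(u\tran H_iu)^2.\label{kurt}
\end{align}
\end{subequations}
\qd
\end{assumption}
\noindent These are the usual moment conditions for averaged SGD \cite{bach2013,zou2021}, imposed at each agent. No linear model is assumed to be correct, and the gradient noise may grow without bound with $x$. The kurtosis $\kappa$ equals $3$ for Gaussian regressors and will enter only a remainder. Taking traces in \eqref{R2} gives $(\tr H_i)^2\leq\Ex\|a_i\|^4\leq R^2\tr H_i$. Hence $\tr H_i\leq R^2$, and Assumption~\ref{as:f} holds with $L=\max_i\|H_i\|\leq R^2$.

Finally, let $r_0>0$ be an upper bound on $\|x^0-x^\star\|$, and put
\begin{gather*}
\varsigma_\star^2\define\frac1n\sum_{i=1}^n\|\grad f_i(x^\star)\|^2,\qquad
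D^2\define r_0^2+\frac{\alpha^2\varsigma_\star^2}{\delta^2},\\
\Lambda\define6+2\ln(1/\delta).
\end{gather*}

\section{Error Recursion}
Assumptions \ref{as:W} and \ref{as:f} hold in this section, and $0<\alpha\leq1/L$. As in \cite{alghunaim2023}, we write GT as a primal-dual method and center it at its fixed point. The particular form below and its energy inequality come from \cite{alghunaim2021prox}. We include their short proofs.

\begin{lemma}[\sc \small Equivalent GT form]\label{lem:form}
The errors $\be^k\define\bx^k-\bx^\star$ of \eqref{gtnet} are generated by
\begin{subequations}\label{run}
\begin{align}
\bpsi^{k+1}&=\be^k-\alpha(\bH\be^k+\bv^k)-\bB\bz^k,\\
\be^{k+1}&=\bW^2\bpsi^{k+1},\qquad \bz^{k+1}=\bz^k+\bB\bpsi^{k+1},
\end{align}
\end{subequations}
with $\bz^0=\alpha\bB^\dagger\grad\bff(\bx^\star)$. Moreover, $|\be^0|^2+|\bz^0|^2\leq D^2$.
\end{lemma}
\begin{proof}
Since $\sum_i\grad f_i(x^\star)=0$, we have $\bB\bz^0=\alpha\grad\bff(\bx^\star)$. Both recursions therefore give $\be^1=\be^0-\alpha\bW^2\grad\bF(\bx^0)$. Let $\bu^k=\bH\be^k+\bv^k$. Subtracting consecutive steps of \eqref{run} and using $\bI+\bW^2-\bB^2=2\bW$, we get for $k\geq1$
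\begin{align}\label{twostep}
\be^{k+1}=2\bW\be^k-\bW^2\be^{k-1}-\alpha\bW^2(\bu^k-\bu^{k-1}).
\end{align}
Eliminating $\bg^k$ from \eqref{gtnet} gives the same equation, because $\grad\bF(\bx^k)-\bu^k$ is constant. The last claim follows from $\|\bB^\dagger\|\leq1/\delta$.
\end{proof}

A \emph{run} is any solution of \eqref{run} with $\be^0$ consensual, $\bar z^0=0$, and an arbitrary input sequence $\bv^k$. To a run we attach its \emph{centralized companion} and its \emph{accumulated deviation}:
\begin{gather}
\tilde y^0=\bar e^0,\qquad \tilde y^{k+1}=(I-\alpha\Hb)\tilde y^k-\alpha\bar v^k,\label{companion}\\
\bd^K\define\sum_{k=0}^{K-1}(\be^k-\one\otimes\tilde y^k).\label{dev}
\end{gather}
All these objects are linear in the initial state and the input, so runs can be added.

\begin{lemma}[\sc \small Energy inequality]\label{lem:energy}
Let $V^k\define|\be^k|^2+|\bz^k|^2$ and $\bp^k\define\be^k-\alpha(\bH\be^k+\bv^k)$. Every run satisfies
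\begin{align}\label{energy}
V^{k+1}+\delta^2|\bz^k|^2+2\delta|\bPi\be^{k+1}|^2\leq V^k+|\bp^k|^2-|\be^k|^2 .
\end{align}
\end{lemma}
\begin{proof}
Write $\bpsi=\bpsi^{k+1}$. Expanding $\bp^k=\bpsi+\bB\bz^k$ and $\bz^{k+1}=\bz^k+\bB\bpsi$ gives
\[
|\bp^k|^2+|\bz^k|^2=|\bz^{k+1}|^2+|\bB\bz^k|^2+\langle\bpsi,(\bI-\bB^2)\bpsi\rangle .
\]
We have $|\bB\bz^k|\geq\delta|\bz^k|$ because $\bar z^k=0$. For $s\in[0,\lambda]$,
\[
1-(1-s)^2-s^4=s(1-s)(2+s+s^2)\geq2\delta s^4 .
\]
Hence $\bI-\bB^2\succeq\bW^4+2\delta\bPi\bW^4$, which proves \eqref{energy}.
\end{proof}

Call a run with a deterministic initial state \emph{dissipative} if $\Ex|\bp^k|^2\leq\Ex|\be^k|^2-\alpha\Ex|\bH^{1/2}\be^k|^2$ for all $k$. Runs with zero input are dissipative, since $\alpha\leq1/L$. Summing \eqref{energy} shows that a dissipative run has $\Ex|\bz^k|^2\leq V^0$ for all $k$, and
\begin{align}\label{diss}
\sum_{k\geq0}\Ex\Big[\alpha|\bH^{1/2}\be^k|^2+\delta^2|\bz^k|^2+2\delta|\bPi\be^k|^2\Big]\leq V^0 .
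\end{align}
The next lemma is the central step of the analysis.

\begin{lemma}[\sc \small Accumulated deviation]\label{lem:dev}
Every run satisfies
\begin{gather}
\bPi\bd^K=\bW^2\bB^\dagger(\bz^{K-1}-\bz^0),\quad K\geq1,\label{sz}\\
\sum_{K\geq0}|\bd^K|_{\Hb}^2\leq2L\sum_{K\geq0}|\bPi\bd^K|^2.\label{l2}
\end{gather}
Every dissipative run also satisfies
\begin{align}\label{sup}
\sup_{K}\ \Ex|\bd^K|_{\Hb}^2\leq\Lambda^2LV^0/\delta^2 .
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:dev}.
\end{proof}

\begin{remark}[\sc \small Why the conditioning does not enter]\rm
Identity \eqref{sz} is the familiar fact that a dual variable stores the sum of the past constraint violations. It controls the disagreement, but says nothing about the distance from the network average to the centralized iterate. That distance is driven by the force $\frac1n\sum_iH_i(x_i^k-\bar x^k)$, and a contraction argument would divide this force by the smallest eigenvalue of $\Hb$. However, each $H_i$ is positive semidefinite, so the force contains a factor $\Hb^{1/2}$. The prediction norm supplies a second such factor. Together they cancel the slow relaxation, since $\sum_j\alpha\Hb(I-\alpha\Hb)^j\preceq I$. \qd
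\end{remark}

To handle persistent noise, consider the run that starts from the zero state with input $\bv^0=\bw$ and $\bv^k=0$ for $k\geq1$. It defines matrices $\bT_k$ and $\bU_k$ through $\be^k=\bT_k\bw$ and $\bd^k=\bU_k\bw$. By time invariance, any run from the zero state satisfies
\begin{align}\label{conv}
\be^K=\sum_{t<K}\bT_{K-t}\bv^t,\qquad\bd^K=\sum_{t<K}\bU_{K-t}\bv^t .
\end{align}

\begin{lemma}[\sc \small Impulse response]\label{lem:imp}
If $\bar w=0$, then
\begin{subequations}
\begin{align}
\sum_k|\bPi\bU_k\bw|^2&\leq\frac{\alpha^2}{2\delta^3}|\bw|^2,\label{impU}\\
\sum_k|\bT_k\bw|^2&\leq\Big(\frac12+\frac{\alpha L}\delta\Big)\frac{\alpha^2}\delta|\bw|^2.\label{impT}
\end{align}
\end{subequations}
If $\bw$ is consensual, then
\begin{align}\label{impJ}
\sum_k|\bPi\bU_k\bw|^2\leq\frac{\alpha^3L}{\delta^4}|\bw|^2 .
\end{align}
Moreover, on every network,
\begin{align}\label{gram}
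\sum_k\bT_k\bH\bT_k\tran\preceq\alpha\bI .
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:imp}.
\end{proof}
Inequality \eqref{gram} is the same bound as for one agent working alone. It keeps the network out of the leading variance term in least squares.

\section{Convergence Results}
We first compare GT with the centralized recursion
\begin{align}\label{csgd}
y^0=x^0,\qquad y^{k+1}=y^k-\alpha\big(\grad f(y^k)+\bar v^k\big).
\end{align}
If the noise does not depend on the query point, \eqref{csgd} is exactly minibatch SGD on the $n$ samples that the agents draw. In general it is the centralized recursion driven by the noise that GT encounters.

\begin{theorem}[\sc \small Comparison with centralized SGD]\label{thm:main}
Let Assumptions \ref{as:W}--\ref{as:noise} hold and let $0<\alpha\leq1/L$. Then, for every $K$,
\begin{align}\label{mainbound}
\frac1n\sum_{i=1}^n\Ex\Big\|\sum_{k=0}^{K-1}(x_i^k-y^k)\Big\|_{\Hb}^2\leq\Gamma,
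\end{align}
where
\begin{align}\label{Gamma}
\Gamma\define\frac{\Lambda^2LD^2}{\delta^2}+\frac{2L\alpha^2\sigma^2}{\delta^3}+\frac{4L^2\alpha^3\sigma^2}{n\delta^4}.
\end{align}
Consequently,
\begin{align}\label{twosided}
\Big|\sqrt{\cE_K}-\sqrt{\Ex f(\hat y^K)-f(x^\star)}\Big|\leq\frac{\sqrt{\Gamma/2}}K .
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

With persistent noise the individual terms in \eqref{mainbound} generally do not tend to zero. If they were uncorrelated, the left side would grow linearly in $K$. The constant $\Gamma$ involves neither $K$, nor $d$, nor the small eigenvalues of $\Hb$. Thus \eqref{twosided} transfers any upper or lower bound on the centralized risk to GT, on the same problem.

\begin{remark}[\sc \small Other outputs]\rm
A single agent satisfies \eqref{mainbound} with $n\Gamma$ in place of $\Gamma$. For nonnegative, unimodal and finitely supported weights $\theta_k$, summation by parts gives $\Ex|\sum_k\theta_k(\bx^k-\one\otimes y^k)|_{\Hb}^2\leq4\Gamma\max_k\theta_k^2$. This covers tail averaging and polynomial weights. \qd
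\end{remark}

We turn to least squares. Let $h_1\geq\dots\geq h_d\geq0$ be the eigenvalues of $\Hb$. The centralized bias and effective dimension are
\begin{subequations}\label{bd}
\begin{align}
\beta_K&\define\Big\|\frac1K\sum_{k=0}^{K-1}(I-\alpha\Hb)^k(x^0-x^\star)\Big\|_{\Hb}^2\leq\frac{r_0^2}{\alpha K},\\
d_K&\define\sum_{j=1}^d\min\{1,\alpha Kh_j\}^2\leq d .
\end{align}
\end{subequations}

\begin{theorem}[\sc \small Least-squares case]\label{thm:ls}
Let Assumptions \ref{as:W} and \ref{as:ls} hold and let $0<\alpha\leq1/(2R^2)$. Define $\Gamma$ by \eqref{Gamma} with $\sigma^2=2\nu^2\tr\Hb$. Then, for every $K\geq1$,
\begin{align}\label{lsfine}
\sqrt{2\cE_K}&\leq\Big(\beta_K+\frac{\nu^2d_K}{(1-\alpha R^2)\,nK}\Big)^{1/2}\nonumber\\
&\quad+\frac{\sqrt{2\Gamma}+\sqrt{\kappa d_KD^2/\alpha}}K .
\end{align}
In particular, the stepsize $\alpha=1/(2R^2)$ gives
\begin{align}\label{lssimple}
\cE_K\leq\frac{2\nu^2d}{nK}+\frac{2R^2r_0^2}K+\frac{C_\star}{K^2},
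\end{align}
where $C_\star=4(\Lambda^2/\delta^2+\kappa d)R^2D^2+8\nu^2/\delta^4$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ls}.
\end{proof}

\begin{remark}[\sc \small Statistical optimality]\rm
The first line of \eqref{lsfine} has the form of the bounds for centralized averaged SGD \cite{bach2013,zou2021}, with the variance of $nK$ pooled samples. It contains no network quantity. On any fixed problem $\beta_K=\cO(1/K^2)$, so
\[
\limsup_{K\to\infty}\ 2nK\,\cE_K\leq\frac{\nu^2d}{1-\alpha R^2}.
\]
In the well-specified Gaussian model, the minimax value of this constant for an estimator that sees all the data is $\nu^2d$ \cite{mourtada2022}. The agents come within the factor $1/(1-\alpha R^2)$ of it without knowing $n$, $\lambda$, $K$, $\nu$ or the conditioning. \qd
\end{remark}

When the noise is unrelated to the Hessians, the stepsize has to be tuned, as in \cite{alghunaim2023}. The next two theorems are the counterparts of \eqref{old}.

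\begin{theorem}[\sc \small Convex quadratic case]\label{thm:quad}
Let Assumptions \ref{as:W}--\ref{as:noise} hold and put $Q=\Lambda^2\varsigma_\star^2+\delta\sigma^2$. For every $K\geq1$, the constant stepsize \eqref{step} gives
\begin{align}\label{quadrate}
\cE_K\leq\frac{6\sigma r_0}{\sqrt{nK}}+\frac{Lr_0^2}K+\frac{3(LQr_0^4)^{1/3}}{(\delta K)^{4/3}}+\frac{2\Lambda^2Lr_0^2}{(\delta K)^2}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:quad}.
\end{proof}

\begin{theorem}[\sc \small General convex case]\label{thm:general}
Let Assumptions \ref{as:W} and \ref{as:noise} hold. Let each $f_i$ be the sum of a quadratic with Hessian $0\preceq H_i\preceq LI$ and a convex $M$-smooth function, where $0<M\leq L$, and let $f$ have a minimizer $x^\star$. For every $K\geq1/\delta$, some constant stepsize gives
\begin{align}\label{genrate}
\cE_K\leq C\bigg[\frac{\sigma r_0}{\sqrt{nK}}+\Big(\frac{M_K\sigma^2r_0^4}{\delta K^2}\Big)^{\frac13}+\frac{Lr_0^2+\varsigma_\star^2/L}{\delta K}\bigg],
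\end{align}
where $M_K=M+L/(\delta K)^2$ and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}
Every $L$-smooth convex cost has this form with $H_i=0$ and $M=L$, and \eqref{genrate} then has the order \eqref{old}.

Our last result gives lower bounds. Let $\cQ$ be the class of noise-free problems that satisfy Assumption~\ref{as:f} with $d=2$, $L=1$, $\|x^0-x^\star\|\leq1$ and $\varsigma_\star\leq1$.

\begin{theorem}[\sc \small Lower bounds]\label{thm:lower}
Let $W$ satisfy Assumption \ref{as:W} with $\lambda>0$.
\begin{enumerate}[(a)]
\item There is a problem in $\cQ$ on which, for every $\alpha\in(0,1]$, the left side of \eqref{mainbound} tends to $\alpha^2\lambda^4/\delta^4$.
\item For every $K\geq8/\delta$, there is a problem in $\cQ$ on which GT with any $\alpha\in(0,1]$ has
\[
\cE_K\geq\frac1{288}\max\Big\{\frac1K,\Big(\frac\lambda{\delta K}\Big)^{4/3}\Big\}.
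\]
\item There are $c,K_0>0$, depending only on $W$, with the following property. For every $K\geq K_0$ and $\alpha\in(0,1]$, there is a problem in $\cQ$ on which DSGD has
\[
\cE_K\geq f\Big(\frac1n\sum_{i=1}^n\hat x_i^K\Big)-f(x^\star)\geq cK^{-2/3}.
\]
\end{enumerate}
The bounds in (b) and (c) also hold, in expectation, for least-squares problems with the same costs up to additive constants, which satisfy Assumption~\ref{as:ls} with $R^2=4$, $\kappa=3$ and $\nu^2=4n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Part (a) shows that the power $\delta^{-4}$ multiplying $\varsigma_\star^2$ in $\Gamma$ cannot be lowered. On the least-squares problems of part (c), Theorem~\ref{thm:ls} gives GT the error $\cO(1/K)$ with $\alpha=1/8$. DSGD cannot guarantee this with any constant stepsize in $(0,1]$, even if its outputs are averaged exactly across the network.

\begin{remark}[\sc \small Transient time]\rm
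Take $L=r_0=\sigma=1$ and $\varsigma_\star\leq1$. By \eqref{quadrate}, the worst-case error of tuned GT on convex quadratics is $\cO(1/\sqrt{nK})$ once
\[
K\gtrsim n+n^{3/5}/\delta^{8/5},
\]
up to a power of $\Lambda$. By Theorem~\ref{thm:lower}(b), this many iterations are also necessary for the running averages, on every network with $\lambda>0$ and with any constant stepsize up to $1/L$. On a ring, where $\delta$ is of order $n^{-2}$, the transient time is $n^{19/5}$ up to a logarithm. The bound \eqref{old} gives $n^7$. \qd
\end{remark}

\begin{remark}[\sc \small Scope]\rm
Our results concern averaged iterates. With a fixed stepsize the last iterate keeps fluctuating, as it does for centralized SGD. The comparison is made at equal stepsizes, although a centralized minibatch method may admit a larger one when $R^2\gg L$ \cite{jain2018}. A vanishing error at a fixed stepsize cannot be expected for non-quadratic costs, where averaged SGD is itself biased \cite{dieuleveut2020}. We do not know whether the factor $\Lambda$ is needed. \qd
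\end{remark}

\section{Examples}
This section evaluates Theorem~\ref{thm:ls} analytically on two models.

\textbf{Linear regression.} Let $a_i\sim\cN(0,H_i)$ and $b_i=a_i\tran x_i^\circ+\epsilon_i$, with arbitrary local solutions $x_i^\circ$ and independent noise $\epsilon_i\sim\cN(0,\sigma_\epsilon^2)$. The experiment in \cite{alghunaim2023} is the case $H_i=I_d$. Its gradient variance grows quadratically with $x$, so it lies outside the bounded-variance theory. The Gaussian moment formula gives
\begin{align*}
\Ex\big[\|a_i\|^2a_ia_i\tran\big]&=(\tr H_i)H_i+2H_i^2,\\
\operatorname{Cov}(a_ia_i\tran u)&=(u\tran H_iu)H_i+H_iuu\tran H_i\preceq2(u\tran H_iu)H_i .
\end{align*}
Hence Assumption~\ref{as:ls} holds with $\kappa=3$ and
\begin{subequations}\label{gauss}
\begin{align}
R^2&=\max_i\,(\tr H_i+2\|H_i\|),\\
\nu^2&=\sigma_\epsilon^2+2\max_i\,(x^\star-x_i^\circ)\tran H_i(x^\star-x_i^\circ).
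\end{align}
\end{subequations}
The second part of $\nu^2$ is sampling noise caused by fitting one model to different agents, and a centralized method faces it too. For $H_i=I_d$, the stepsize $1/(2d+4)$ yields \eqref{lssimple} on every admissible network. The $H_i$ may also have rank one, so that no agent can identify $x^\star$ from its own data.

\textbf{High-dimensional regression.} Suppose that $h_j\leq j^{-\gamma}$ with $\gamma>1$, and that $x^0-x^\star=\Hb^{q-1/2}u$ with $\|u\|\leq1$ and $q\in[\frac12,1]$. These conditions involve only the pooled covariance. By \eqref{bd}, $\beta_K\leq(\alpha K)^{-2q}$ and $d_K=\cO((\alpha K)^{1/\gamma})$. Choose $\alpha K=(nK)^{\gamma/(2q\gamma+1)}$, and keep the network, $R$, $\nu$, $\kappa$ and $\varsigma_\star$ fixed. As $K\to\infty$, this stepsize becomes admissible and the second line of \eqref{lsfine} becomes negligible, uniformly in $d$. Therefore
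\[
\cE_K=\cO\big((nK)^{-2q\gamma/(2q\gamma+1)}\big),
\]
with a leading constant that does not depend on the network. This is the minimax rate of nonparametric regression with $nK$ samples \cite{caponnetto2007}.

\appendices

\section{Accumulated Deviation\\ Proof of Lemma \ref{lem:dev}}\label{app:dev}
Write $\bs^K\define\bPi\bd^K=\sum_{k<K}\bPi\be^k$. By \eqref{run}, $\bz^{K-1}-\bz^0=\bB\sum_{k=1}^{K-1}\bpsi^k$. Multiplying by $\bW^2\bB^\dagger$ and using $\bPi\be^0=0$ gives \eqref{sz}.

\subsection*{\bf A formula for the network average}
For $u\in\real^d$ and any stacked vector $\bs$, the Cauchy--Schwarz inequality gives
\[
u\tran\frac1n\sum_iH_is_i=\big\langle\bH^{1/2}(\one\otimes u),\bH^{1/2}\bs\big\rangle\leq\|u\|_{\Hb}\sqrt L\,|\bs| .
\]
Thus $\frac1n\sum_iH_is_i$ is orthogonal to the kernel of $\Hb$, and the linear map $\Theta\bs\define(\Hb^{1/2})^\dagger\frac1n\sum_iH_is_i$ satisfies
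\begin{align}\label{Theta}
\frac1n\sum_iH_is_i=\Hb^{1/2}\Theta\bs,\qquad\|\Theta\bs\|\leq\sqrt L\,|\bs| .
\end{align}
Average \eqref{run} over the agents and subtract \eqref{companion}:
\[
\bar e^{k+1}-\tilde y^{k+1}=(I-\alpha\Hb)(\bar e^k-\tilde y^k)-\alpha\Hb^{1/2}\Theta\bPi\be^k .
\]
Since $\bar e^0=\tilde y^0$, summing over $k<K$ gives
\[
\bar d^{K+1}=(I-\alpha\Hb)\bar d^K-\alpha\Hb^{1/2}\Theta\bs^K .
\]
As $\bar d^0=0$ and $\bs^0=0$, it follows that
\begin{align}\label{meanformula}
\Hb^{1/2}\bar d^K=-\sum_{j=1}^{K-1}N_j\Theta\bs^{K-j},\quad N_j\define\alpha\Hb(I-\alpha\Hb)^{j-1}.
\end{align}
The eigenvalues of $N_j$ have the form $t(1-t)^{j-1}$ with $t\in[0,1]$. Hence
\begin{align}\label{Nj}
N_j\succeq0,\qquad\sum_{j\geq1}N_j\preceq I,\qquad\|N_j\|\leq1/j .
\end{align}
Finally, $\bar s^K=0$ implies
\begin{align}\label{split}
|\bd^K|_{\Hb}^2=|\bs^K|_{\Hb}^2+\|\bar d^K\|_{\Hb}^2\leq L|\bs^K|^2+\|\bar d^K\|_{\Hb}^2 .
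\end{align}

\subsection*{\bf Proof of inequality \eqref{l2}}
Along each eigenvector of $\Hb$, formula \eqref{meanformula} is a convolution with a nonnegative sequence whose sum is at most one. Young's inequality and \eqref{Theta} give $\sum_K\|\bar d^K\|_{\Hb}^2\leq L\sum_K|\bs^K|^2$. Now use \eqref{split}.

\subsection*{\bf Proof of inequality \eqref{sup}}
For $k\geq1$ let $\bt^k=\bW^2\bB^\dagger\bz^{k-1}$, so that $\bs^k=\bt^k-\bt^1$. For a dissipative run,
\[
\Ex|\bt^k|^2\leq V^0/\delta^2,\qquad\sum_{k\geq1}\Ex|\bt^k|^2\leq V^0/\delta^4 .
\]
By \eqref{meanformula},
\[
\Hb^{1/2}\bar d^K=\Big(\sum_{j=1}^{K-1}N_j\Big)\Theta\bt^1-\sum_{j=1}^{K-1}N_j\Theta\bt^{K-j}.
\]
Put $m=\lceil\delta^{-2}\rceil$. Using \eqref{Theta} and \eqref{Nj}, we bound root-mean-square norms in units of $\sqrt{LV^0}/\delta$.
\begin{itemize}
\item The term containing $\Theta\bt^1$ contributes at most $1$.
\item In the second sum, the terms with $j\leq m$ contribute at most $\sum_{j\leq m}1/j\leq2+2\ln(1/\delta)$.
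\item By Cauchy--Schwarz, the terms with $j>m$ contribute at most $\delta^{-1}(\sum_{j>m}j^{-2})^{1/2}\leq1$.
\item The quantity $\sqrt L\,|\bs^K|$ in \eqref{split} contributes at most $2$.
\end{itemize}
The total is $\Lambda$, which proves \eqref{sup}.

\section{Impulse Response\\ Proof of Lemma \ref{lem:imp}}\label{app:imp}
For the impulse run, $V^0=0$ and $\bp^0=-\alpha\bw$, and all later steps have zero input. Summing \eqref{energy} gives, for every $\bw$,
\begin{align}\label{impenergy}
\sum_k\Big[\alpha|\bH^{1/2}\bT_k\bw|^2+2\delta|\bPi\bT_k\bw|^2\Big]\leq\alpha^2|\bw|^2 .
\end{align}

\subsection*{\bf Proof of inequalities \eqref{impU} and \eqref{impT}}
Let $\bar w=0$. By \eqref{conv}, the partial sums $\bmm^k\define\sum_{j\leq k}\bT_j\bw$ are the errors of the run from the zero state with the \emph{constant} input $\bw$. Adding $\alpha\bB^\dagger\bw$ to every $\bz^k$ removes this input from \eqref{run}. So the $\bmm^k$ are also the errors of a run with zero input and $V^0\leq\alpha^2|\bw|^2/\delta^2$. By \eqref{diss},
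\begin{align}\label{stepenergy}
\sum_k\Big[\alpha|\bH^{1/2}\bmm^k|^2+2\delta|\bPi\bmm^k|^2\Big]\leq\frac{\alpha^2}{\delta^2}|\bw|^2 .
\end{align}
Since $\bPi\bU_{k+1}\bw=\bPi\bmm^k$, this proves \eqref{impU}.

The network average of $\bT_{k+1}\bw$ is $\bar m^{k+1}-\bar m^k=-\frac\alpha n\sum_iH_im_i^k$. Its squared norm is at most $\alpha^2L|\bH^{1/2}\bmm^k|^2$. By \eqref{stepenergy} these squared norms sum to at most $\alpha^3L|\bw|^2/\delta^2$. Adding the bound on $\sum_k|\bPi\bT_k\bw|^2$ from \eqref{impenergy} gives \eqref{impT}.

\subsection*{\bf Proof of inequalities \eqref{impJ} and \eqref{gram}}
For a run from the zero state, \eqref{twostep} also holds at $k=0$ if we set $\be^{-1}=\bu^{-1}=0$. We unroll it, as is done for the disagreement in \cite{koloskova2021,alghunaim2026spectral}. For the impulse run, the formal power series $\be(\zeta)=\sum_k\zeta^k\bT_k\bw$ satisfies
\begin{align}\label{series}
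\begin{aligned}
\be(\zeta)&=-\alpha\bG(\zeta)\big(\bH\be(\zeta)+\bw\big),\\
\bG(\zeta)&\define\zeta(1-\zeta)\bW^2(\bI-\zeta\bW)^{-2}.
\end{aligned}
\end{align}
Taking partial sums multiplies a series by $\zeta/(1-\zeta)$. If $\bPi\bw=0$, then
\[
\sum_k\zeta^k\bPi\bU_k\bw=-\alpha\zeta^2\big[\bW^2(\bI-\zeta\bW)^{-2}\bPi\big]\bH\be(\zeta).
\]
The coefficients of the bracket are $(j+1)\bW^{j+2}\bPi$, and their norms sum to at most $\delta^{-2}$. By \eqref{impenergy}, $\sum_k|\bH\bT_k\bw|^2\leq\alpha L|\bw|^2$. Young's inequality now gives \eqref{impJ}.

Since $\bG(0)=0$, we may iterate \eqref{series} to obtain
\[
\sum_k\zeta^k\bT_k=\sum_{j\geq0}(-\alpha)^{j+1}\bG(\zeta)\big(\bH\bG(\zeta)\big)^j .
\]
Both $\bG(\zeta)$ and $\bH$ are symmetric, and each product on the right reads the same in both directions. Hence every $\bT_k$ is symmetric, although $\bW$ and $\bH$ need not commute. Inequality \eqref{impenergy} implies $\sum_k\bT_k\tran\bH\bT_k\preceq\alpha\bI$, and by symmetry this is \eqref{gram}.

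\section{Proof of Theorem \ref{thm:main}}\label{app:main}
For the run of Lemma~\ref{lem:form} we have $\tilde y^k=y^k-x^\star$, so the left side of \eqref{mainbound} is $\Ex|\bd^K|_{\Hb}^2$. Split this run into a run with the given initial state and zero input, and a run with zero initial state and input $\bv^k$. The first is deterministic and the second has mean zero, so their contributions add. By \eqref{sup}, the first contributes at most $\Lambda^2LD^2/\delta^2$.

Let $\bw$ be a centered random vector with covariance $\bdiag\{\Sigma_i\}$. Then $\Ex|\bw|^2\leq\sigma^2$ and $\Ex\|\bar w\|^2\leq\sigma^2/n$. The $\bv^t$ are uncorrelated in time, and each has covariance at most that of $\bw$. So, for any deterministic matrices $\bX_k$,
\begin{align}\label{envelope}
\Ex\Big|\sum_{t<K}\bX_{K-t}\bv^t\Big|^2\leq\sum_{k\geq1}\Ex|\bX_k\bw|^2 .
\end{align}
Apply this with $\bX_k=(I_n\otimes\Hb^{1/2})\bU_k$, and write $\bw=\bPi\bw+\one\otimes\bar w$. By \eqref{conv}, \eqref{l2}, \eqref{impU} and \eqref{impJ}, the second run contributes at most
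\begin{align}\label{noisepart}
2L\sum_k\Ex|\bPi\bU_k\bw|^2\leq\frac{2L\alpha^2\sigma^2}{\delta^3}+\frac{4L^2\alpha^3\sigma^2}{n\delta^4}.
\end{align}
This proves \eqref{mainbound}. Since $\hat\bx^K-\one\otimes\hat y^K=\bd^K/K$, the triangle inequality gives \eqref{twosided}.

\section{Proof of Theorem \ref{thm:ls}}\label{app:ls}
The splitting and the covariance induction below adapt the centralized arguments of \cite{bach2013,jain2018}. Lemmas \ref{lem:dev} and \ref{lem:imp} make them work on a network.

\subsection*{\bf The centralized companion}
Let $P_j=\sum_{l<j}(I-\alpha\Hb)^l$. The companion of any run satisfies
\begin{align}\label{ysum}
\frac1K\sum_{k<K}\tilde y^k=\frac1KP_K\tilde y^0-\frac\alpha K\sum_{t<K}P_{K-1-t}\bar v^t .
\end{align}
Let $\Phi$ be the matrix obtained from $\Hb$ by replacing each eigenvalue $h>0$ with $\min\{1,\alpha Kh\}^2/h$. For $j\leq K$ we have $0\leq1-(1-\alpha h)^j\leq\min\{1,\alpha Kh\}$. Hence
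\begin{align}\label{Phi}
\alpha^2P_j\Hb P_j\preceq\Phi\preceq\alpha KI,\qquad\tr(\Phi\Hb)=d_K .
\end{align}
The first term of \eqref{ysum} has squared prediction norm $\beta_K$ when $\tilde y^0=x^0-x^\star$, and \eqref{Phi} gives $\beta_K\leq r_0^2/(\alpha K)$. If the $v_i^t$ are centered and uncorrelated across agents and time, the second term has mean-square prediction norm at most
\begin{align}\label{yvar}
\frac1{n^2K^2}\sum_{t<K}\sum_{i=1}^n\Ex\big[(v_i^t)\tran\Phi v_i^t\big].
\end{align}

\subsection*{\bf Splitting the run}
Let $\bA^k=\bdiag\{a_i^k(a_i^k)\tran\}$, and let $\bv_\star^k$ be the gradient noise of the same samples at $\bx^\star$. Then $\bv^k=(\bA^k-\bH)\be^k+\bv_\star^k$. The run of Lemma~\ref{lem:form} is the sum of two runs, marked $\mathrm b$ (bias) and $\mathrm v$ (variance). Run $\mathrm b$ has the given initial state, run $\mathrm v$ starts from zero, and their inputs are
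\[
\bv_{\mathrm b}^k=(\bA^k-\bH)\be_{\mathrm b}^k,\qquad\bv_{\mathrm v}^k=(\bA^k-\bH)\be_{\mathrm v}^k+\bv_\star^k .
\]
The errors at time $k$ are independent of the samples of iteration $k$. Each input is therefore centered and uncorrelated across agents and time.

\subsection*{\bf The variance run}
Put $\tilde\nu^2=\nu^2/(1-\alpha R^2)\leq2\nu^2$. We claim that, for all $k$,
\begin{align}\label{claim}
\Ex\big[\bv_{\mathrm v}^k(\bv_{\mathrm v}^k)\tran\big]\preceq\tilde\nu^2\bH .
\end{align}
Suppose that this holds at all times before $k$. By \eqref{conv} and \eqref{gram}, the vector $\be_{\mathrm v}^k$ has mean zero and covariance at most $\alpha\tilde\nu^2\bI$. Because it has mean zero and is independent of the current samples, the two terms of $\bv_{\mathrm v}^k$ are uncorrelated. By \eqref{R2} and \eqref{nu2}, the $i$th diagonal block on the left of \eqref{claim} is at most
\[
\alpha\tilde\nu^2\Ex\big[(a_ia_i\tran-H_i)^2\big]+\nu^2H_i\preceq(\alpha R^2\tilde\nu^2+\nu^2)H_i=\tilde\nu^2H_i .
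\]
The off-diagonal blocks vanish, so \eqref{claim} follows by induction.

By \eqref{claim} and \eqref{Phi}, the quantity \eqref{yvar} for this run is at most $\tilde\nu^2d_K/(nK)$. Also, \eqref{envelope} applies with $\Sigma_i=2\nu^2H_i$. Thus $\Ex|\bd_{\mathrm v}^K|_{\Hb}^2$ is bounded by \eqref{noisepart} with $\sigma^2=2\nu^2\tr\Hb$.

\subsection*{\bf The bias run}
Here $\bp^k=(\bI-\alpha\bA^k)\be_{\mathrm b}^k$. By \eqref{R2},
\[
\Ex\big[(\bI-\alpha\bA^k)^2\big]\preceq\bI-\alpha(2-\alpha R^2)\bH\preceq\bI-\alpha\bH .
\]
So this run is dissipative, and \eqref{sup} and \eqref{diss} give
\[
\Ex|\bd_{\mathrm b}^K|_{\Hb}^2\leq\frac{\Lambda^2LD^2}{\delta^2},\qquad\sum_k\Ex|\bH^{1/2}\be_{\mathrm b}^k|^2\leq\frac{D^2}\alpha .
\]
Fix $e\in\real^d$ and let $v=(a_ia_i\tran-H_i)e$. Expanding $\Phi$ in its eigenvectors and using Cauchy--Schwarz with \eqref{kurt}, we get
\[
\Ex [v\tran\Phi v]\leq\Ex\big[(a_i\tran e)^2a_i\tran\Phi a_i\big]\leq\kappa\tr(\Phi H_i)\,e\tran H_ie .
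\]
Since $H_i\preceq n\Hb$, we have $\tr(\Phi H_i)\leq nd_K$. Hence the quantity \eqref{yvar} for this run is at most $\kappa d_KD^2/(\alpha K^2)$.

\subsection*{\bf Combining the bounds}
The vector $\hat\bx^K-\bx^\star$ is the sum of the two averaged companions and $(\bd_{\mathrm b}^K+\bd_{\mathrm v}^K)/K$. We bound its parts in root-mean-square prediction norm. The deterministic term of \eqref{ysum} is orthogonal to the companion of run $\mathrm v$, and together they give the first line of \eqref{lsfine}. The random term in the companion of run $\mathrm b$ gives $\sqrt{\kappa d_KD^2/\alpha}/K$. The squared norms of the two deviations sum to at most $\Gamma$, so they give $\sqrt{2\Gamma}/K$. This proves \eqref{lsfine}.

Squaring \eqref{lsfine} gives
\[
\cE_K\leq\frac{r_0^2}{\alpha K}+\frac{2\nu^2d}{nK}+\frac{4\Gamma+2\kappa dD^2/\alpha}{K^2}.
\]
For $\alpha=1/(2R^2)$, the bounds $L\leq R^2$ and $\sigma^2\leq2\nu^2R^2$ yield $\Gamma\leq\Lambda^2R^2D^2/\delta^2+2\nu^2/\delta^4$. This proves \eqref{lssimple}.

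\section{Proof of Theorem \ref{thm:quad}}\label{app:quad}
Equations \eqref{ysum}--\eqref{yvar} use only Assumption~\ref{as:f} and $\alpha\leq1/L$. Under Assumption~\ref{as:noise} they give $\Ex\|\hat y^K-x^\star\|_{\Hb}^2\leq r_0^2/(\alpha K)+\alpha\sigma^2/n$. By Theorem~\ref{thm:main}, $\cE_K$ is at most this quantity plus $\Gamma/K^2$. If $\alpha\leq\delta^2K/L$, the last term of $\Gamma/K^2$ is at most $4\alpha\sigma^2/n$. Then
\[
\cE_K\leq\frac{r_0^2}{\alpha K}+\frac{5\alpha\sigma^2}n+\frac{2LQ\alpha^2}{\delta^4K^2}+\frac{\Lambda^2Lr_0^2}{\delta^2K^2}.
\]
Choose
\begin{align}\label{step}
\alpha=\min\bigg\{\frac1L,\ \frac{\delta^2K}L,\ \frac{r_0\sqrt n}{\sigma\sqrt K},\ \Big(\frac{r_0^2\delta^4K}{LQ}\Big)^{1/3}\bigg\},
\end{align}
where an entry with zero denominator is omitted. Bound $1/\alpha$ by the sum of the reciprocals of the entries. In the second and third terms, bound $\alpha$ by the third and fourth entries respectively. This gives \eqref{quadrate}.

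\section{Proof of Theorem \ref{thm:general}}\label{app:general}
Let $\phi_i$ be the $M$-smooth part of $f_i$. Put $\brho^k=\col\{\grad\phi_i(x_i^k)-\grad\phi_i(x^\star)\}$ and
\[
\cD(\be)=\frac1n\sum_i\big[\phi_i(x^\star+e_i)-\phi_i(x^\star)-\grad\phi_i(x^\star)\tran e_i\big]\geq0 .
\]
The proof of Lemma~\ref{lem:form} shows that GT is a run with input $\brho^k+\bv^k$. Write $\be^k=\be_{\mathrm b}^k+\be_{\mathrm v}^k$. Here run $\mathrm v$ starts from zero with input $\bPi\bv^k$, and run $\mathrm b$ has the given initial state and input $\brho^k+\one\otimes\bar v^k$. Let $\alpha\leq\delta/(4L)$.

The companion of run $\mathrm v$ is zero, so $K\hat\be_{\mathrm v}^K=\bd_{\mathrm v}^K$. For any $\bu$ we have $|\bH^{1/2}\bu|^2\leq2|\bu|_{\Hb}^2+2L|\bPi\bu|^2$. Thus \eqref{envelope}, \eqref{l2}, \eqref{impU} and \eqref{impT} give
\begin{gather}
\Ex|\be_{\mathrm v}^k|^2\leq\alpha^2\sigma^2/\delta\quad\text{for all }k,\label{gv1}\\
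\Ex\big[|\bH^{1/2}\hat\be_{\mathrm v}^K|^2+L|\bPi\hat\be_{\mathrm v}^K|^2\big]\leq\frac{4L\alpha^2\sigma^2}{\delta^3K^2}.\label{gv2}
\end{gather}

We turn to run $\mathrm b$. Convexity and $M$-smoothness of the $\phi_i$ give $\langle\brho^k,\be^k\rangle\geq\cD(\be^k)+\frac1{2M}|\brho^k|^2$. By Young's inequality,
\[
\langle\brho^k,\be_{\mathrm b}^k\rangle\geq\cD(\be^k)+\frac1{4M}|\brho^k|^2-M|\be_{\mathrm v}^k|^2 .
\]
Also $|\bH\be_{\mathrm b}^k+\brho^k|^2\leq2L|\bH^{1/2}\be_{\mathrm b}^k|^2+2|\brho^k|^2$, and $\bar v^k$ is conditionally centered with variance at most $\sigma^2/n$. Expanding $|\bp_{\mathrm b}^k|^2$ and using $\alpha\leq1/(4L)\leq1/(4M)$ and \eqref{gv1}, we obtain
\begin{align*}
\Ex\big[|\bp_{\mathrm b}^k|^2-|\be_{\mathrm b}^k|^2\big]&\leq-\alpha\Ex\big[|\bH^{1/2}\be_{\mathrm b}^k|^2+2\cD(\be^k)\big]\\
&\quad+\frac{\alpha^2\sigma^2}n+\frac{2M\alpha^3\sigma^2}\delta .
\end{align*}
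Let
\[
\Psi\define\frac{D^2}{\alpha K}+\frac{\alpha\sigma^2}n+\frac{2M\alpha^2\sigma^2}\delta .
\]
Summing \eqref{energy} gives $\Ex|\bz_{\mathrm b}^k|^2\leq\alpha K\Psi$ for $k\leq K$. With Jensen's inequality it also gives
\begin{align}\label{gb1}
\Ex\big[|\bH^{1/2}\hat\be_{\mathrm b}^K|^2+2\cD(\hat\be^K)\big]\leq\Psi .
\end{align}
By \eqref{sz} and $K\geq1/\delta$,
\begin{align}\label{gb2}
L\Ex|\bPi\hat\be_{\mathrm b}^K|^2\leq\frac{4\alpha L}{\delta^2K}\Psi\leq\Psi .
\end{align}

The function $\Delta_i(x)=f_i(x)-f_i(x^\star)-\grad f_i(x^\star)\tran(x-x^\star)$ is nonnegative and $2L$-smooth. Hence $\Delta_i(x)\leq2\Delta_i(x')+2L\|x-x'\|^2$ for all $x$ and $x'$. Take $x=\hat x_j^K$ and $x'=\hat x_i^K$, and average over $i$ and $j$. Since $\frac1n\sum_i\Delta_i=f-f(x^\star)$, we get
\[
\cE_K\leq\Ex\big[|\bH^{1/2}\hat\be^K|^2+2\cD(\hat\be^K)+4L|\bPi\hat\be^K|^2\big].
\]
By \eqref{gv2}--\eqref{gb2}, the right side is at most an absolute constant times
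\[
\frac{r_0^2}{\alpha K}+\frac{\alpha\varsigma_\star^2}{\delta^2K}+\frac{\alpha\sigma^2}n+\frac{M_K\alpha^2\sigma^2}\delta .
\]
As in Appendix~\ref{app:quad}, the choice
\[
\alpha=\min\bigg\{\frac\delta{4L},\ \frac{r_0\sqrt n}{\sigma\sqrt K},\ \Big(\frac{\delta r_0^2}{M_K\sigma^2K}\Big)^{1/3}\bigg\}
\]
yields \eqref{genrate}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use a common device in stepsize lower bounds (see, e.g., \cite{woodworth2020,koloskova2020}): one coordinate penalizes large stepsizes and another penalizes small ones. Let $W\omega=\lambda\omega$ with $\frac1n\sum_i\omega_i^2=1$; then $\sum_i\omega_i=0$. All our problems have $x^0=(0,1)$ and
\begin{align}\label{hard}
f_i(x)=\tfrac12\eta_ix_{(1)}^2+c_ix_{(1)}+\tfrac12\mu x_{(2)}^2,
\end{align}
where $\eta_i\in[\frac12,1]$, $\mu\in(0,1]$, $\sum_ic_i=0$ and $|c|\leq1$. Thus $x^\star=0$ and the problem lies in $\cQ$. Under both algorithms the two coordinates evolve separately, and the second coordinate of every agent is $(1-\alpha\mu)^k\geq1-\alpha\mu k$. Therefore
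\begin{align}\label{small}
\alpha\mu K\leq1\ \Longrightarrow\ \cE_K\geq f\Big(\frac1n\sum_i\hat x_i^K\Big)-f(x^\star)\geq\frac\mu8 .
\end{align}

\subsection*{\bf Proof of parts (a) and (b)}
Take $\eta_i=1$ and $c=\omega$. The first coordinates of GT form the vector $-u_k\omega$ for some scalars $u_k$. Applying \eqref{series} with the constant input $\omega/(1-\zeta)$ in place of $\bw$ gives
\[
\sum_ku_k\zeta^k=\frac{\alpha\lambda^2\zeta}{(1-p_1\zeta)(1-p_2\zeta)},
\]
where $p_1,p_2$ are the roots of $\chi(p)=(p-\lambda)^2+\alpha\lambda^2(p-1)$. We have $\chi(0)\geq0$, $\chi(\lambda)<0$ and $\chi(1)=\delta^2$. So we may label the roots such that $0\leq p_2<\lambda<p_1<1$. It follows that
\[
\sum_{k\geq0}u_k=\tau\define\frac{\alpha\lambda^2}{\delta^2},\qquad\frac1{1-p_1}\leq\frac{\chi'(1)}{\chi(1)}=\frac2\delta+\tau .
\]
The first coordinate of $y^k$ is zero, and its second coordinate equals that of the agents. The left side of \eqref{mainbound} therefore tends to $\tau^2$, which proves (a).

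For (b), let $m=\lfloor K/2\rfloor$, so that $m\geq K/3\geq2/\delta$. Then
\[
\sum_{k<K}u_k=\alpha\lambda^2\sum_{j+l\leq K-2}p_1^jp_2^l\geq\tau(1-p_1^m)(1-p_2^m).
\]
For $p\in[0,1)$ we have $1-p^m\geq m/(m+\frac1{1-p})$. Thus $1-p_2^m\geq\frac12$ and $1-p_1^m\geq\frac m{2m+\tau}\geq\frac K{3(K+\tau)}$. Hence
\begin{align}\label{large}
\cE_K\geq\frac12\Big(\frac\tau{6(K+\tau)}\Big)^2\geq\frac1{288}\min\Big\{1,\frac\tau K\Big\}^2 .
\end{align}
Take $\mu=\max\{1/K,(\lambda/(\delta K))^{4/3}\}\leq1$. If $\alpha\mu K\leq1$, use \eqref{small}. Otherwise $\mu>1/K$, so $\mu^{3/2}=\lambda^2/(\delta K)^2$ and $\tau/K=\alpha K\mu^{3/2}>\sqrt\mu$. Then \eqref{large} gives $\cE_K\geq\mu/288$.

\subsection*{\bf Proof of part (c)}
Take $\mu=K^{-2/3}$. Let $\eta_i=1$ if $\omega_i>0$, and $\eta_i=\frac12$ otherwise. Put $\vartheta=\sum_i\eta_i\omega_i/\sum_i\eta_i$. The numerator equals $\frac12\sum_{\omega_i>0}\omega_i$, so $\vartheta\in(0,1]$. Define
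\[
t=\alpha\lambda/3,\qquad \pi_i=t(\vartheta-\omega_i),\qquad c_i=\delta\omega_i/3-\eta_i\pi_i .
\]
Then $\sum_ic_i=0$, $|\pi|\leq2t$ and $|c|\leq\frac13+2t\leq1$.

The vector of local first-coordinate gradients at $\pi$ is $\delta\omega/3$, and $W(\pi-\alpha\delta\omega/3)=\pi$. So $\pi$ is a fixed point of DSGD in the first coordinate, and its network average is $t\vartheta$. The iteration matrix $W(I-\alpha\operatorname{diag}\{\eta_i\})$ has norm at most $1-\alpha/2$. The first coordinate of $\frac1n\sum_i\hat x_i^K$ is therefore at least $t\vartheta-4t/(\alpha K)$.

Let $K\geq K_0\define(8/\vartheta)^{3/2}$. If $\alpha\leq K^{-1/3}$, use \eqref{small}. Otherwise $\alpha K\geq8/\vartheta$, and
\[
f\Big(\frac1n\sum_i\hat x_i^K\Big)-f(x^\star)\geq\frac14\Big(\frac{t\vartheta}2\Big)^2\geq\frac{\lambda^2\vartheta^2}{144}K^{-2/3}.
\]
By convexity $\cE_K$ is at least the left side. This proves (c).

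\subsection*{\bf The least-squares versions}
Given \eqref{hard}, let $H_i=\operatorname{diag}\{\eta_i,\mu\}$, $a_i\sim\cN(0,H_i)$ and $b_i=a_i\tran x_i^\circ$ with $x_i^\circ=(-c_i/\eta_i,0)$. The resulting costs equal \eqref{hard} up to additive constants. Since $c_i^2\leq n$, formula \eqref{gauss} shows that $R^2=4$, $\kappa=3$ and $\nu^2=4n$ are admissible. The stochastic gradients are unbiased and the true gradients are affine. So the expected iterates of either algorithm follow its noise-free recursion, and Jensen's inequality carries over the bounds in (b) and (c).

\end{document}
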